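# Truncated Minimum-Norm Gauss-Newton Methods at Singular Zeros of Constant Order: Linear and Superlinear Convergence from a Full Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gauss-Newton iteration in which the conjugate gradient computation of the minimum-norm direction is stopped at a tolerance proportional to $\|r(x)\|^2$, where $r$ is the residual. No regularization and no rank decision are used. We consider zeros of constant order $p$, near which $\|r\|$ is comparable with $\|u\|+\|v\|^p$ in some smooth coordinates $(u,v,w)$. The order and the rank deficiency are arbitrary, and the zero need not be isolated. We prove that, in exact arithmetic, the unit-step iteration converges R-linearly from every point in a neighborhood of such a zero, whereas the untruncated iteration may diverge from arbitrarily close points. If some steps are rescaled and orthogonalized, the R-order becomes larger than one, with no knowledge of $p$ or of the rank. On a compact level set, a nonmonotone line search makes both methods globally convergent, and it preserves their rates when the limit points are zeros of constant order.

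**Key Words.** Gauss-Newton method, minimum-norm solution, truncated conjugate gradients, singular zeros, nonmonotone line search.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x)=(1/2)\|r(x)\|^2,$$

where $r:R^n\to R^m$ is continuously differentiable. We denote by $J(x)$ the Jacobian matrix, by $g(x)=J(x)^Tr(x)$ the gradient of $f$, by $S$ the set of zeros of $r$, and by $\delta(x)$ the distance from $x$ to $S$.

The natural form of the Gauss-Newton method for a rank-deficient Jacobian is the Ben-Israel iteration

$$x_{k+1}=x_k-J(x_k)^\dagger r(x_k),\tag{1}$$

whose classical theory requires the rank to be locally constant (Refs. 1–2). Lampariello and Sciandrone (Ref. 3) compute this minimum-norm direction by the conjugate gradient (CG) method. They obtain global convergence by combining it with a nonmonotone line search and occasional regularized steps. A truncated version of their scheme is given in Ref. 4. The global result of Ref. 3 needs no rank condition, but the superlinear rate is proved only at zeros where $J$ has full column rank. Thus, it does not cover the zeros for which the pseudoinverse was introduced.

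At such zeros, the difficulty lies in iteration (1) itself. For square systems, Newton's method converges linearly from certain starlike domains, under regularity conditions on higher derivatives (Refs. 5–7). Sufficiently accurate inexact methods behave similarly (Ref. 8). These domains are not neighborhoods, and at irregular singularities the iteration may diverge (Ref. 9). A variant of an example of Ref. 9 is

$$r(x)=\big(x_2-x_1^2,\ \ x_1x_2-(15/16)x_1^3\big).\tag{2}$$

The only zero is the origin. For every $t\ne0$, iteration (1) maps $(t,3t^2/4)$ to $(2t,3(2t)^2/4)$, so that it diverges from points arbitrarily close to the solution.

We show that this failure disappears when the linear problems are solved less accurately. The zeros considered are the following.

**Definition 1.1.** Let $p\ge2$ be an integer. A zero $x^*$ has *constant order $p$* if $r$ is of class $C^{p+1}$ near $x^*$ and there exist a local $C^{p+1}$ diffeomorphism $\Phi(x)=(u,v,w)$, with $\Phi(x^*)=0$, and constants $c_1,c_2>0$ such that, near $x^*$,

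$$c_1(\|u\|+\|v\|^p)\le\|r(x)\|\le c_2(\|u\|+\|v\|^p).\tag{3}$$

Any of the three groups of coordinates may be absent.

As shown in Section 4, this class contains every zero of an analytic residual at which $\dim\ker J(x^*)=1$, whatever its multiplicity. It also contains every zero of a smooth residual with $\|r(x)\|\ge c\|x-x^*\|^2$, whatever the rank, and the solutions of overparameterized low-rank matrix recovery under restricted injectivity.

Our results, all in exact arithmetic, are as follows.

(a) The truncated iteration with unit stepsize converges R-linearly from a full neighborhood of every zero of constant order (Theorem 3.1).

(b) A modification which uses the same information converges from a full neighborhood of every such zero with R-order larger than one (Theorem 3.2).

(c) On a compact level set, a nonmonotone line search makes both methods globally convergent, and $J^TJ$ is never modified. The rates are preserved if the limit points are zeros of constant order (Theorem 3.3).

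The methods are not given $p$, $\Phi$, or the rank. They access $J$ only through products with $J$ and $J^T$.

We now describe the closest earlier work. Under a Lipschitzian error bound, which corresponds to the absence of $v$ in (3), superlinear convergence is known for the Levenberg-Marquardt method (Ref. 10), for Newton's method with prescribed rank (Ref. 11), and for trust regions with truncated CG (Ref. 12). The last paper also shows that truncation can succeed where exact solves fail.

When $v$ is present, the closest result is that of Davis, Drusvyatskiy, and Jiang (Ref. 13). Condition (3) is a least-squares form of their constant-order growth along a ravine. For general smooth objectives, they alternate many short gradient steps with one Polyak step, and reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations. Here, a similar alternation is produced by the CG stopping test alone. The iteration counts in (a) and (b) are $O(\log(1/\varepsilon))$ and $O(\log\log(1/\varepsilon))$, with at most $n$ CG steps per iteration. For overparameterized factorizations and related composite problems, linear rates have been obtained with regularized preconditioners (Refs. 14–15).

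Superlinear convergence at singular zeros can be restored by deflation, which uses higher derivatives and rank decisions (Ref. 16), or by extrapolation from restricted starting regions (Ref. 17). Karapetyants, Kolmogorov, and Zapata (Ref. 18) obtain an R-superlinear rate with first derivatives only, for isolated analytic zeros of corank one and starting points close to a homotopy curve. Result (b) allows any corank, nonisolated zeros, and all nearby starting points, subject to (3).

In Section 2, we establish two properties of the truncated direction and define the algorithms. Section 3 contains the convergence proofs. In Section 4, we verify (3) for several classes of problems and discuss the limits of the results.

## 2. Truncated Gauss-Newton Method

Fix a point $x$ with $g\neq0$, omit the argument $x$, and let $H=J^TJ$. The CG method applied to $Hy=-g$ from $y_0=0$ generates the minimizers $y_i$ of $\|r+Jy\|$ over

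$$\mathcal K_i=\operatorname{span}\{g,Hg,\dots,H^{i-1}g\}.$$

Put

$$\rho_i=r+Jy_i,\qquad s_i=-J^T\rho_i.$$

We use the following standard facts (Ref. 19). The vector $s_i$ is orthogonal to $\mathcal K_i$. As long as they are nonzero, $s_0,\dots,s_{i-1}$ form an orthogonal basis of $\mathcal K_i$. Finally, $s_i=0$ for some $i\le n$, and then $y_i=-J^\dagger r$.

Given $\eta\in(0,1)$ and $\kappa>0$, let $j$ be the first index such that

$$\|s_j\|\le\tau:=\min\{\eta\|g\|,\ \kappa\|r\|^2\}.\tag{4}$$

Thus, $1\le j\le n$. The *truncated direction* is $d=d(x)=y_j$. We also define the scalars

$$a_i=\|\rho_i\|^2-\|\rho_j\|^2,\qquad \omega=\omega(x)=\sum_{i<j}a_i\|\rho_i\|^2/\|s_i\|^2,$$

which are by-products of the CG process.

The first proposition shows that $\omega$ approximates $d^Tz$ for every vector $z$ that nearly solves the linearized equation. It is related to the monotonicity estimate of Hanke (Ref. 20) for a different stopping rule.

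**Proposition 2.1.** We have

$$-g^Td=\|Jd\|^2\le\|r\|^2,\qquad \|d\|^2\le\omega,\qquad \frac{\|g\|}{\|J\|^2}\le\|d\|\le\frac{\sqrt n\,\|Jd\|^2}{\tau}.\tag{5}$$

Moreover, for every $z\in R^n$ and $\varepsilon\in(0,1)$, with $e=r+Jz$,

$$|d^Tz-\omega|\le\varepsilon\omega+n\|e\|^4/(\varepsilon^3\tau^2),\tag{6}$$

$$\|r+Jd\|^2\le\|r\|\|e\|+\tau\|z\|.\tag{7}$$

**Proof.** For $i<j$, we have $H(d-y_i)=s_i-s_j$. By the orthogonality relations,

$$s_i^Td=s_i^T(d-y_i)=(s_i-s_j)^T(d-y_i)=\|J(d-y_i)\|^2=a_i.\tag{8}$$

Hence,

$$d=\sum_{i<j}\frac{a_i}{\|s_i\|^2}s_i,\qquad \|d\|^2=\sum_{i<j}\frac{a_i^2}{\|s_i\|^2}.\tag{9}$$

The same formula applies to each earlier iterate $y_i$, whose coefficients lie between zero and those of $d$. Therefore,

$$\|y_i\|\le\|d\|,\qquad\|d-y_i\|\le\|d\|,\qquad i\le j.\tag{10}$$

The first relation in (5) is (8) with $i=0$. The upper bounds on $\|d\|$ follow from (9), since $a_i\le\|\rho_i\|^2$, $a_i\le a_0$, and $\|s_i\|>\tau$ for $i<j$. The lower bound follows from $\|d\|\ge\|y_1\|=\|g\|^3/\|Jg\|^2$.

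Since $\rho_i^TJy_i=0$, we have

$$s_i^Tz=\rho_i^T(r-e)=\|\rho_i\|^2-\rho_i^Te,\qquad i\le j.$$

For $i=j$, this gives (7). Together with (9), it gives

$$|d^Tz-\omega|\le\sum_{i<j}a_i\|\rho_i\|\|e\|/\|s_i\|^2.$$

The terms with $\|e\|\le\varepsilon\|\rho_i\|$ add up to at most $\varepsilon\omega$. Each remaining term is at most $\|\rho_i\|^3\|e\|/\tau^2\le\|e\|^4/(\varepsilon^3\tau^2)$. This proves (6). $\square$

The second proposition says that the small singular values either do not lengthen the step, or lengthen it by a definite amount. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $J$, continued by zeros. For $0\le l\le\operatorname{rank}J$, let $J_l$ be obtained by keeping the first $l$ terms of a singular value decomposition of $J$.

**Proposition 2.2.** Let $y=-J_l^\dagger r$ and $b=\|Hy+g\|$. Then either

$$\|d\|\le16n^{3/2}\|y\|,\tag{11}$$

or

$$\sigma_{l+1}^2\|d\|\ge b/(8n)\quad\text{and}\quad b\ge\tau/(2\sqrt n).\tag{12}$$

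**Proof.** Put $c=1/(8n)$ and

$$\mu=\Big(\sum_{i<j}\|s_i\|^{-2}\Big)^{-1/2}>\tau/\sqrt n.$$

For $i<j$, we have $y_i^TH(d-y_i)=0$. Hence, by (8), (10), and $\|s_j\|<\|s_i\|$,

$$a_i=-g^T(d-y_i)=y^T(s_i-s_j)-(Hy+g)^T(d-y_i)\le2\|y\|\|s_i\|+b\|d\|.$$

By (9) and the triangle inequality in $R^j$,

$$\|d\|\le2\sqrt n\|y\|+(b/\mu)\|d\|.$$

If $b\le(1-c)\mu$, we obtain (11).

Suppose that $b>(1-c)\mu$, so that the second inequality in (12) holds. If $s_j=0$, let $\hat y=d$. Otherwise, let $\hat y$ be the convex combination of $y_0,\dots,y_j$ with weights proportional to $\|s_i\|^{-2}$, as in residual smoothing (Ref. 21). In the latter case, the orthogonality of the $s_i$ and the inequality $\|s_j\|<\sqrt n\,\mu$ give

$$\|H\hat y+g\|^2=(\mu^{-2}+\|s_j\|^{-2})^{-1}\le\mu^2n/(n+1).$$

In both cases, $\|\hat y\|\le\|d\|$ and

$$\|H\hat y+g\|\le(1-2c)\mu\le(1-c)b.$$

Now, $Hy+g$ is the projection of $g$ onto the orthogonal complement of the first $l$ right singular vectors. Projecting $H\hat y+g$ onto that subspace, we get $\|H\hat y+g\|\ge b-\sigma_{l+1}^2\|d\|$. The first inequality in (12) follows. $\square$

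The basic method takes the unit step along $d$.

**Truncated Gauss-Newton Algorithm (Algorithm TGN)**

*Data.* $x_0\in R^n$, $\eta\in(0,1)$, $\kappa>0$. Set $k=0$.

*Step 1.* If $g(x_k)=0$, stop.

*Step 2.* Set $x_{k+1}=x_k+d(x_k)$, $k=k+1$, and go to Step 1.

To accelerate it, we define

$$\hat p(x)=\max\Big\{1,\ \Big\lfloor\frac34+\frac{\log\|r(x)\|}{\log\|d(x)\|}\Big\rfloor\Big\}\quad\text{if }\|d(x)\|<1,$$

and $\hat p(x)=1$ otherwise. This imitates a classical estimate of the multiplicity of a scalar root, and its use below imitates Schröder's multiple of the Newton step (see Ref. 22). When $\hat p(x)\geq2$, the hyperplane

$$\{x':\ d^T(x'-x)=\hat p\,\omega\}$$

will be shown to pass very close to the nearest zero. The accelerated method moves onto this hyperplane in a direction parallel to the previous ones. Charisopoulos and Davis (Ref. 23) use intersections of hyperplanes in a similar way for sharp nonsmooth problems.

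**Accelerated Truncated Gauss-Newton Algorithm (Algorithm ATGN)**

*Data.* As above, together with a subspace $E\subseteq R^n$ and a number $\theta\ge0$, normally $E=\{0\}$ and $\theta=0$. Set $k=0$.

*Step 1.* If $g(x_k)=0$, stop. Compute $d$, $\omega$, $\hat p$ at $x_k$. If $\hat p=1$, set $x_{k+1}=x_k+d$ and go to Step 4.

*Step 2.* Let $d^\perp$ be the projection of $d$ onto $E^\perp$. If

$$E=\{0\},\quad\text{or}\quad\|d\|\le\theta,\quad\text{or}\quad\hat p\,\omega>\|d^\perp\|\|d\|^{1/2},\tag{13}$$

then *restart*: set $E=\{0\}$, $\theta=\|d\|^{5/4}$, $d^\perp=d$.

*Step 3.* Set $x_{k+1}=x_k+\hat p\,\omega\,d^\perp/\|d^\perp\|^2$ and $E=E+\operatorname{span}\{d\}$.

*Step 4.* Set $k=k+1$ and go to Step 1.

Step 3 is well defined, because $d^\perp=0$ causes a restart.

Both methods may increase $f$ arbitrarily close to a zero (see Section 4). We therefore allow summable increases, as in Ref. 24, and tie them to the progress made. Define

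$$L_k=\Big\lfloor\log_2\Big(f(x_0)\big/\min_{i\le k}f(x_i)\Big)\Big\rfloor,\qquad I_k=k-\min\{i:L_i=L_k\},$$

$$\nu_k=\nu\,(1+L_k+I_k)^{-3},\qquad\nu>0.$$

The pairs $(L_k,I_k)$ are distinct, so that $\sum_k\nu_k\le\nu\sum_{t\ge1}t^{-2}<2\nu$.

**Nonmonotone Truncated Gauss-Newton Algorithm (Algorithm NTGN)**

*Data.* A local method (TGN or ATGN) with its data, $\gamma\in(0,1/2]$, $\nu>0$. Set $k=0$.

*Step 1.* If $g_k=g(x_k)=0$, stop. Compute $d_k=d(x_k)$ and the point $\hat x$ given by one iteration of the local method from $x_k$.

*Step 2.* If $f(\hat x)\le f(x_k)+\gamma g_k^Td_k+\nu_k$, set $\alpha_k=1$, $x_{k+1}=\hat x$, and go to Step 4.

*Step 3.* Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,1/2,1/4,\dots\}$ such that

$$f(x_k+\alpha d_k)\le f(x_k)+\gamma\alpha g_k^Td_k+\nu_k.$$

*Step 4.* Set $k=k+1$ and go to Step 1.

## 3. Convergence Analysis

In Sections 3.1–3.3, $x^*$ is a zero of constant order $p$. We write $A\lesssim B$, or $A=O(B)$, if $\|A\|\le CB$ at all the points considered that are sufficiently close to $x^*$. The constant $C$ may depend on the problem and on $\eta,\kappa$, but not on the point. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

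### 3.1. Short and Long Steps

By (3), near $x^*$ the set $S$ is the manifold $\{u=0,\ v=0\}$, and

$$\delta(x)\asymp\|u\|+\|v\|,\qquad\delta(x)^p\lesssim\|r(x)\|\lesssim\delta(x).\tag{14}$$

Let $R=r\circ\Phi^{-1}$, with partial derivatives $R_u,R_v,R_w$. By (3), at the points $(0,0,w)$ the matrix $R_u$ is injective and the $v$-derivatives of $R$ of order less than $p$ vanish. By Taylor's formula and Euler's identity for homogeneous polynomials, at the points $(0,v,w)$ we have

$$R_v=O(\|v\|^{p-1}),\qquad R_w=O(\|v\|^p),\qquad R-R_vv/p=O(\|v\|^{p+1}).$$

Since $R'$ is Lipschitz continuous and $\|u\|\lesssim\|r\|$, at a general point we obtain

$$R_v=O(\|r\|+\delta^{p-1}),\qquad R_w=O(\|r\|),\qquad R-R_uu-R_vv/p=O(\delta\|r\|).\tag{15}$$

In particular, $J$ has constant rank $l=\dim u$ on $S$. For $\bar x\in S$, let

$$N(\bar x)=\ker J(\bar x)\cap(T_{\bar x}S)^\perp,$$

and let $\Gamma(\bar x)$ be the orthogonal projector onto $N(\bar x)^\perp$. Since $T_{\bar x}S\subseteq\ker J(\bar x)$ and both subspaces vary smoothly, $\Gamma$ is Lipschitz continuous on $S$ near $x^*$.

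The coordinates can be recentered at any $\bar x\in S$ near $x^*$. Factor $\Phi'(\bar x)=TQ$, with $T$ lower triangular and $Q$ orthogonal, and replace $\Phi$ by $T^{-1}(\Phi-\Phi(\bar x))$. The triangular form preserves (3), with constants independent of $\bar x$. The algorithms are invariant under rigid motions of $R^n$. Hence, we may assume that $\bar x=0$ and $\Phi'(0)=I$, in which case $N(0)$ is the $v$-space.

**Lemma 3.1.** Let $x\notin S$ be sufficiently close to $x^*$, let $\bar x$ be a nearest point of $S$, and let $\delta=\delta(x)$. Then $g\ne0$, $\tau=\kappa\|r\|^2$, and one of the following alternatives holds.

(i) *Short step:* $\hat p=1$ and

$$\|d\|\asymp\|r\|,\qquad\|r(x+d)\|\lesssim\delta^{1/2}\|r\|.\tag{16}$$

(ii) *Long step:* $\hat p=p$ and

$$\|d\|\asymp\delta,\qquad\omega\asymp\delta^2,\qquad\|r\|\lesssim\delta^{p-1/2},\qquad\|r(x+d)\|\lesssim\delta^2,\tag{17}$$

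$$d^T(\bar x-x)=p\,\omega+O(\delta^{5/2}),\tag{18}$$

$$\|\Gamma(\bar x)d\|+\|\Gamma(\bar x)(x-\bar x)\|\lesssim\delta^{3/2}.\tag{19}$$

**Proof.** Recenter at $\bar x$. Then $x=(x_u,x_v,0)$, $\|x\|=\delta$, $\Phi(x)=x+O(\delta^2)$, and $\Phi'(x)=I+O(\delta)$. For vectors $h$ in the $w$-space with $\|h\|\le1$, put

$$z=-\Phi'(x)^{-1}(u,v/p,0),\qquad z_h=z+\delta\,\Phi'(x)^{-1}(0,0,h),\qquad e=r+Jz.$$

By (15),

$$\|z_h\|\lesssim\delta,\qquad\|r+Jz_h\|\lesssim\delta\|r\|.\tag{20}$$

Thus, $-g^Tz=\|r\|^2-r^Te\ge\|r\|^2/2$, which gives $\|g\|\gtrsim\|r\|^2/\delta$. Hence, $g\ne0$ and $\tau=\kappa\|r\|^2$.

By (20), the last term of (6), applied to $z_h$, is $O(\delta^4/\varepsilon^3)$. Taking $\varepsilon=1/2$ and using $\|d\|^2\le\omega$, we find $\omega\lesssim\delta\sqrt\omega+\delta^4$, and hence $\omega\lesssim\delta^2$. Taking next $\varepsilon=\delta^{1/2}$, and using also (7), we obtain

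$$\|d\|^2\le\omega\lesssim\delta^2,\qquad d^Tz_h=\omega+O(\delta^{5/2}),\qquad\|r+Jd\|\lesssim\delta^{1/2}\|r\|.\tag{21}$$

We apply Proposition 2.2 with $l=\dim u$. If $l\ge1$, then $\sigma_l$ is bounded away from zero, and if $l=0$, then $y=0$. In both cases, $\|y\|\lesssim\|r\|$. Moreover, by (15),

$$\sigma:=\sigma_{l+1}\lesssim\|r\|+\delta^{p-1}.\tag{22}$$

Suppose that (11) holds. Then $\|d\|\lesssim\|r\|$. By (21), $\|Jd\|\ge\|r\|/2$, so that $\|d\|\gtrsim\|r\|$. Since $r(x+d)=r+Jd+O(\|d\|^2)$, (16) follows. The quotient $\log\|r\|/\log\|d\|$ is $1+o(1)$ as $\delta\to0$, and thus $\hat p=1$.

Suppose that (12) holds. Then

$$\|r\|^2\lesssim b\lesssim\sigma^2\|d\|\lesssim\delta\|r\|^2+\delta^{2p-1}.$$

Hence, $\|r\|\lesssim\delta^{p-1/2}$, $\|e\|\lesssim\delta^{p+1/2}$, and $\sigma\lesssim\delta^{p-1}$.

Let $\tilde r=r+Jy$, so that $b=\|J^T\tilde r\|$ and $\tilde r^Tr=\|\tilde r\|^2$. Since $\|y\|\lesssim\delta^{p-1/2}$, we have $\delta(x+y)\ge\delta/2$. By (14),

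$$\delta^p\lesssim\|r(x+y)\|\le\|\tilde r\|+O(\delta^{2p-1}),$$

and thus $\|\tilde r\|\gtrsim\delta^p$. It follows that

$$b\|z\|\ge-\tilde r^TJz=\|\tilde r\|^2-\tilde r^Te\gtrsim\delta^{2p}.$$

Together with (12), this gives

$$\sigma^2\|d\|\gtrsim b\gtrsim\delta^{2p-1},\tag{23}$$

and hence $\|d\|\gtrsim\delta$. In view of (21), all the estimates in (17) hold. By (14) and (17), $\log\|r\|/\log\|d\|$ lies in $[p-1/2-o(1),\ p+o(1)]$, so that $\hat p=p$.

Since $\|u\|\lesssim\|r\|\lesssim\delta^{3/2}$, we have

$$x_u=O(\delta^{3/2}),\qquad z=-x/p+O(\delta^{3/2}).\tag{24}$$

With (21), this proves (18) and the bound on $\Gamma(0)x$ in (19).

It remains to bound the components $d_u$ and $d_w$ of $d$. We have $R_u(0)d_u=J(0)d=Jd+O(\delta^2)$ and $\|Jd\|\le\|r\|$, whence $d_u=O(\delta^{3/2})$. By (21), $d^T(z_h-z)=O(\delta^{5/2})$ for all $\|h\|\le1$, whence $d_w=O(\delta^{3/2})$. $\square$

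Both local methods set $x_{k+1}=x_k+d$ at a short step. The next lemma therefore applies to both.

**Lemma 3.2.** A run of consecutive short steps, starting at a point $x$ sufficiently close to $x^*$, has total length $O(\|r(x)\|)$. After $4p$ such steps, the distance to $S$ is at most $\delta(x)^2$.

**Proof.** By (16), each step has length $O(\|r\|)$ and at least halves $\|r\|$. This proves the first assertion, and shows that the distances to $S$ remain $O(\delta(x))$. By (16) again, after $4p$ steps the residual is $O(\delta(x)^{2p+1})$. By (14), the distance is then $O(\delta(x)^{2+1/p})$. $\square$

### 3.2. Linear Convergence with Unit Steps

**Theorem 3.1.** Let $x^*$ be a zero of constant order $p$. There exist a neighborhood $U$ of $x^*$ and constants $C>0$, $\lambda\in(0,1)$ with the following property. For every $x_0\in U$, Algorithm TGN either stops at a zero or converges to a zero $x^\infty$, and

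$$\|x_k-x^\infty\|\le C\lambda^k\delta(x_0).\tag{25}$$

If, moreover, $x^*$ is isolated and $\dim\ker J(x^*)=1$, then every infinite sequence so generated satisfies

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le(1-1/p)^{1/\lceil\log_2p\rceil}.\tag{26}$$

**Proof.** Let $\Psi(x)=\delta(x)+K\|r(x)\|$, so that $\Psi\asymp\delta$. By (16), we can fix $K$ so large that $\Psi$ does not increase at a short step. At a long step, (18) and $\omega\ge\|d\|^2$ give

$$\delta(x+d)^2\le\|x+d-\bar x\|^2\le\delta^2-(2p-1)\|d\|^2+O(\delta^{5/2}).$$

By (17), there is therefore $\lambda_0\in(0,1)$ such that $\Psi(x+d)\le\lambda_0\Psi(x)$. By Lemma 3.2, the same reduction is achieved by $4p$ consecutive short steps. Thus,

$$\Psi(x_{k+1})\le\Psi(x_k),\qquad\Psi(x_{k+4p})\le\lambda_0\Psi(x_k),$$

as long as the iterates stay in a fixed small neighborhood of $x^*$. Each step has length $O(\Psi(x_k))$, so that the total length is $O(\delta(x_0))$. By induction, the iterates do stay in that neighborhood if $U$ is small. Summing the step lengths from index $k$ on gives (25).

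For (26), we have $l=n-1$ and $\bar x=x^*=0$. We keep the notation of Lemma 3.1 and sharpen its estimates.

Consider a long step. Let $\xi$ be a unit eigenvector of $H$ for its smallest eigenvalue $\sigma^2$. Since $\|Jd\|$ and $\|Jz\|$ are $O(\|r\|)$, the components of $d$ and $z$ orthogonal to $\xi$ are $O(\delta^{3/2})$. Hence, $|\xi^Td|\gtrsim\delta$, and the relation $s_j^Td=0$ gives

$$|\xi^Ts_j|\lesssim\tau\delta^{1/2}\lesssim\delta^{2p-1/2}.$$

From $H(d-z)=-s_j-J^Te$, we obtain

$$\sigma^2|\xi^T(d-z)|\le|\xi^Ts_j|+\sigma\|e\|\lesssim\delta^{2p-1/2}.$$

By (23), $\sigma^2\gtrsim\delta^{2p-2}$. Thus, $d=z+O(\delta^{3/2})$ and, by (24),

$$x+d=(1-1/p)x+O(\delta^{3/2}).\tag{27}$$

Consider a short step. The component of $r+Jd$ along the first $l$ left singular vectors is $O(\tau)$. Moreover,

$$r=R_uu+O(\|r\|^2+\delta^p)=Jy'+O(\|r\|^2+\delta^p),\qquad\|y'\|\lesssim\|r\|.$$

Hence, the remaining component of $r+Jd$ has norm at most $\sigma\|y'+d\|+O(\|r\|^2+\delta^p)$. By (22),

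$$\|r(x+d)\|\lesssim\|r\|^2+\delta^p.\tag{28}$$

After a long step taken at distance $\delta$, the residual is $O(\delta^2)$. The short steps that follow have total length $O(\delta^2)$ and, by (27), leave the distance comparable with $\delta$. By (28), after $\lceil\log_2p\rceil-1$ of them the residual is $O(\delta^p)$. A further short step would make it $O(\delta^{p+1/2})$, contradicting (14).

Hence, from the first long step on, the iterations split into blocks of at most $\lceil\log_2p\rceil$ steps, each of which multiplies the error by $1-1/p+o(1)$. If no long step occurs, the left-hand side of (26) is zero by Lemma 3.2. $\square$

For $p=2$, the bound (26) is the classical factor $1/2$ of Newton's method. Example (2) has $p=3$, and Algorithm TGN converges from every nearby point with R-factor at most $\sqrt{2/3}$.

### 3.3. Superlinear Convergence

We call *cycle* the set of iterations of Algorithm ATGN from one restart, included, to the next, excluded. Every long step without a restart increases $\dim E$. Hence, a cycle contains at most $n$ long steps, and so does the segment preceding the first restart.

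**Lemma 3.3.** Suppose that a restart occurs at a point $x_k$ sufficiently close to $x^*$, and let $D=\delta(x_k)$. If the next restart occurs at $x_{k'}$, then $\delta(x_{k'})\le D^{6/5}$.

**Proof.** Place the origin at a point of $S$ nearest to $x_k$. Let $\Gamma=\Gamma(0)$, and let $P_E$ be the orthogonal projector onto $E$. We claim that, at every point $x$ of the cycle where the step is long, and also on arrival at $x_{k'}$,

$$\|x\|\lesssim D,\qquad\|\Gamma x\|+\|P_Ex\|\lesssim D^{3/2},\qquad\|\Gamma P_E\|\lesssim D^{1/2}.\tag{29}$$

We argue by induction on the long steps. The constants are enlarged at most $n$ times, so that they remain independent of $D$. At $x_k$, after the restart, $E=\{0\}$ and (29) follows from (19).

Assume (29) at $x$. If $\|d\|\le\theta$, then $x=x_{k'}$ and

$$\delta(x)\asymp\|d\|\le\theta\asymp D^{5/4},$$

which gives the conclusion for small $D$.

Otherwise, $D^{5/4}\lesssim\delta\lesssim D$, where $\delta=\delta(x)$. Let $\bar x$ be a point of $S$ nearest to $x$. Since $\|\bar x\|\lesssim D$, we have $\Gamma(\bar x)=\Gamma+O(D)$, and (19) gives

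$$\|\Gamma d\|+\|\Gamma(x-\bar x)\|\lesssim\delta D^{1/2}.\tag{30}$$

Thus, $\Gamma\bar x=O(D^{3/2})$. Also, $(I-\Gamma)\bar x=O(D^2)$, because $N(0)$ is normal to $S$. Therefore, $\|\bar x\|\lesssim D^{3/2}$ and $\|x\|\lesssim\delta$. By (18) and (29),

$$-(d^\perp)^Tx=-d^Tx+d^TP_Ex=p\,\omega+O(\delta D^{3/2}).\tag{31}$$

Here, $\omega\asymp\delta^2$ and $\delta D^{3/2}\lesssim\delta^2D^{1/4}$. It follows that $\|d^\perp\|\gtrsim\delta$ and $p\,\omega/\|d^\perp\|\lesssim\delta$. In particular, the third condition in (13) fails, and no new restart occurs at $x$.

Let $\xi=d^\perp/\|d^\perp\|$. The new point is

$$x^+=x+(p\,\omega/\|d^\perp\|)\,\xi,$$

and the new projector is $P_E+\xi\xi^T$. We have $P_Ex^+=P_Ex$ and, by (31), $\xi^Tx^+=O(D^{3/2})$. By (29) and (30),

$$\|\Gamma\xi\|\le(\|\Gamma d\|+\|\Gamma P_E\|\|d\|)/\|d^\perp\|\lesssim D^{1/2}.$$

Hence, (29) holds at $x^+$ with the new subspace.

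Finally, since $J(0)=J(0)\Gamma$,

$$r(x^+)=J(0)\Gamma x^++O(D^2)=O(D^{3/2}).$$

By Lemma 3.2, the short steps that follow move the point by $O(D^{3/2})$ in total. Thus, (29) holds at the next long step. $\square$

**Theorem 3.2.** Let $x^*$ be a zero of constant order $p$, and let

$$q=(6/5)^{1/M},\qquad M=4p(5n+3).$$

There exist a neighborhood $U$ of $x^*$ and $\beta>0$ with the following property. For every $x_0\in U$ and every initial $E$ and $\theta$, Algorithm ATGN either stops at a zero or converges to a zero $x^\infty$, and

$$\|x_k-x^\infty\|\le\delta(x_0)^{\beta q^k}.\tag{32}$$

**Proof.** Let $\Lambda_k=\log(1/\delta(x_k))$, with the value $+\infty$ at a zero. Suppose for the moment that the iterates considered lie in a fixed small neighborhood of $x^*$.

A short step has length $O(\delta)$. A long step has length $p\,\omega/\|d\|=O(\delta)$ if there is a restart, and at most $\|d\|^{1/2}$ otherwise. Hence, every step has length $O(\delta^{1/2})$, and a long step multiplies $\Lambda$ by at least $1/4$.

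By Lemma 3.2, each block of $4p$ short steps at least doubles $\Lambda$, and any run of short steps multiplies it by at least $1/2$. Thus, a run of $t$ short steps multiplies $\Lambda$ by at least $2^{t/(4p)}/4$.

Consequently, $i$ consecutive steps, of which at most $n$ are long, multiply $\Lambda$ by at least

$$4^{-(2n+1)}2^{(i-n)/(4p)}\ge\beta_0\,2^{i/(4p)}\ge\beta_0q^i,\qquad\beta_0=2^{-(5n+2)}.\tag{33}$$

A complete cycle of $i$ steps multiplies $\Lambda$ by at least $q^i$. For $i\le M$, this follows from Lemma 3.3. For $i\ge M$, it follows from (33), since then $\beta_02^{i/(4p)}\ge2^{i/M}$.

The first $k$ steps consist of an initial segment, some complete cycles, and a part of a cycle. Applying (33) to the first and last of these, we get

$$\Lambda_k\ge\beta_0^2q^k\Lambda_0.$$

With $\varepsilon=\delta(x_0)^{\beta_0^2/2}$, the step at $x_k$ therefore has length $O(\varepsilon^{q^k})$. If $\varepsilon\le1/2$, the sum of these bounds from index $k$ on is also $O(\varepsilon^{q^k})$. By induction, the iterates stay in the fixed neighborhood if $U$ is small, and they converge to a zero. After shrinking $U$ to absorb the constant, (32) holds with $\beta=\beta_0^2/4$. $\square$

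### 3.4. Global Convergence

**Theorem 3.3.** Let $r$ be continuously differentiable, and assume that $\Omega=\{x:f(x)\le f(x_0)+2\nu\}$ is compact. Suppose that Algorithm NTGN does not stop at a stationary point. Then:

(i) $g(x_k)\to0$;

(ii) if every limit point of $\{x_k\}$ is a zero of constant order, then the test at Step 2 is satisfied for all large $k$ and the whole sequence converges to a zero. The convergence is R-linear with Algorithm TGN, and has R-order larger than one with Algorithm ATGN.

**Proof.** By (5), $d_k$ is a descent direction, so that Step 3 is well defined. At every iteration,

$$f(x_{k+1})\le f(x_k)-\gamma\alpha_k|g_k^Td_k|+\nu_k.$$

Hence, $\{x_k\}\subset\Omega$ and $\sum_k\alpha_k|g_k^Td_k|<\infty$.

Suppose that $\|g_k\|$ is bounded away from zero on a subsequence. Since $J$ is bounded on $\Omega$, the residual norm and the tolerance (4) are then also bounded away from zero. By (5), on this subsequence $\|d_k\|$ is bounded and $|g_k^Td_k|$ is bounded away from zero. By the uniform continuity of $g$ on bounded sets, the test at Step 3 holds for all $\alpha$ below a fixed positive number. Thus, $\alpha_k|g_k^Td_k|$ is bounded away from zero on the subsequence. This contradiction proves (i).

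Under the assumption in (ii), $f(x_k)\to0$ and $L_k\to\infty$. Call $k$ a record index if $I_k=0$. Let $x^*$ be a limit point of the iterates with record indices, and let $p$ be its order.

By (25) or (32), there are a neighborhood $U$ of $x^*$ and constants $C,\beta>0$, $\lambda\in(0,1)$ such that the $i$th iterate of the local method, started at $x\in U$ with any $E$ and $\theta$, lies within $C\delta(x)^\beta\lambda^i$ of its limit. Hence, there is also a neighborhood $U'\subseteq U$ from which these iterates do not leave $U$.

Let $k$ be a record index with $x_k\in U$. Then $f(x_k)\le2^{-L_k}f(x_0)$, and (14) gives $\delta(x_k)\lesssim2^{-L_k/(2p)}$. If $L_k$ exceeds a fixed number, the value of $f$ at the $(i+1)$st local iterate from $x_k$ is therefore at most

$$C'\,2^{-\beta L_k/p}\lambda^{2i}\le\nu(1+L_k+i)^{-3},\qquad i\ge0.$$

By (5) and $\gamma\le1/2$, we always have $f+\gamma g^Td\ge0$. It follows that Step 2 accepts every trial point until the next record index is reached.

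Now choose a large record index $k$ with $x_k\in U'$. The next record iterate lies on the local orbit of $x_k$, and hence in $U$, so that the argument can be repeated indefinitely. From index $k$ on, the algorithm coincides with the local method, and Theorem 3.1 or 3.2 applies. $\square$

## 4. Examples and Implementation Issues

We first give conditions under which Definition 1.1 holds. Let $r$ be of class $C^\infty$ near a zero $x^*$. Let the columns of $W$ and $V$ be orthonormal bases of the range and of the kernel of $J(x^*)$. Then

$$u=W^Tr(x),\qquad t=V^T(x-x^*)$$

are local coordinates. The *reduced residual* $\psi(t)$ is the value of $r$ at the point with coordinates $(0,t)$.

**Proposition 4.1.** The zero $x^*$ has constant order in each of the following cases:

(a) the Taylor series of $\psi$ is nonzero, and its lowest-order homogeneous part vanishes only at $t=0$;

(b) $r$ is analytic and $\dim\ker J(x^*)=1$;

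(c) $\|r(x)\|\ge c\|x-x^*\|^2$ near $x^*$, for some $c>0$.

**Proof.** We have $\|u\|\le\|r\|$ and $r-\psi(t)=O(\|u\|)$, so that $\|r\|\asymp\|u\|+\|\psi(t)\|$. Moreover, $\psi(0)=0$ and $\psi'(0)=0$.

In case (a), $\|\psi(t)\|\asymp\|t\|^p$, where $p\ge2$ is the degree of the lowest-order part, and we take $v=t$. In case (b), $\psi$ is an analytic function of one variable. Either (a) holds, or $\psi\equiv0$ and we take $w=t$. In case (c), $\|\psi(t)\|\asymp\|t\|^2$, and we take $v=t$. $\square$

Example (2) falls under (b). The Powell singular function, which is among the test problems of Ref. 3, has corank two and falls under (c). The next example has nonisolated zeros.

**Proposition 4.2.** Let $X$ be a symmetric positive semidefinite matrix of rank $s_0$, and let

$$r(B)=\mathcal A(BB^T-X),$$

where $B$ has $s>s_0$ columns. Assume that the linear map $\mathcal A$ annihilates no nonzero symmetric matrix of rank at most $s+s_0$. Then every zero of $r$ has constant order two.

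**Proof.** By compactness and homogeneity, $\|r(B)\|\asymp\|BB^T-X\|$. As in Ref. 13, we may assume that $X=\operatorname{diag}(X_1,0)$, with $X_1$ positive definite, and split $B$ into the corresponding row blocks $B_1,B_2$.

Near a zero, $B_1$ has full row rank and $B_2$ is small. The map $B_1\mapsto B_1B_1^T-X_1$ is a submersion into the symmetric matrices, and we complete it to a chart by coordinates $w$. Let the columns of $Z(B_1)$ be a smooth orthonormal basis of $\ker B_1$, and put

$$u=(B_1B_1^T-X_1,\ B_2B_1^T),\qquad v=B_2Z(B_1).$$

For fixed $B_1$, the map $B_2\mapsto(B_2B_1^T,\ B_2Z(B_1))$ is a linear isomorphism. Hence, $(u,v,w)$ is a chart, and

$$\|BB^T-X\|\asymp\|u\|+\|B_2\|^2\asymp\|u\|+\|v\|^2.\qquad\square$$

For this problem, Theorem 3.2 gives a local R-superlinear rate without knowledge of $s_0$. The rates in Refs. 13–15 are nearly linear or linear.

Increases of $f$ are an essential part of Algorithm TGN. Consider $r(x)=(x_2-x_1^2,\ x_1^p)$ with $p\ge3$. Before a long step, $\|r\|\lesssim\delta^{5/2}$. By (17) and (19), the first component of $d$ has magnitude comparable with $\delta$, so that after the step $\|r\|\gtrsim\delta^2$. From a starting point on the parabola $x_2=x_1^2$, the first step is long, since (16) would contradict (14). This step is rejected by any rule that enforces $f(x_k)\le f(x_0)$, including the nonmonotone rules of Refs. 3 and 25. This is the reason for the term $\nu_k$.

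An iteration of either local method requires one evaluation of $r$ and at most $n$ CG steps. Algorithm ATGN also stores a basis of $E$, which has at most $n$ vectors.

We finally state the limits of the analysis. It assumes exact arithmetic, and no numerical experiments are reported. The constants depend on $n$, and the neighborhoods may be small, particularly for Algorithm ATGN, whose estimate $\hat p$ depends on the scaling and is exact only asymptotically. No rate is claimed at solutions with nonzero residual, or at zeros where several orders larger than one coexist, as for $r(x)=(x_1^2,x_2^3)$.

## References

1. Ben-Israel, A., *A Newton-Raphson Method for the Solution of Systems of Equations*, Journal of Mathematical Analysis and Applications, Vol. 15, pp. 243–252, 1966.
2. Boggs, P. T., *The Convergence of the Ben-Israel Iteration for Nonlinear Least Squares Problems*, Mathematics of Computation, Vol. 30, pp. 512–522, 1976.
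3. Lampariello, F., and Sciandrone, M., *Use of the Minimum-Norm Search Direction in a Nonmonotone Version of the Gauss-Newton Method*, Journal of Optimization Theory and Applications, Vol. 119, pp. 65–82, 2003.
4. Fasano, G., Lampariello, F., and Sciandrone, M., *A Truncated Nonmonotone Gauss-Newton Method for Large-Scale Nonlinear Least-Squares Problems*, Computational Optimization and Applications, Vol. 34, pp. 343–358, 2006.
5. Reddien, G. W., *On Newton's Method for Singular Problems*, SIAM Journal on Numerical Analysis, Vol. 15, pp. 993–996, 1978.
6. Griewank, A., *Starlike Domains of Convergence for Newton's Method at Singularities*, Numerische Mathematik, Vol. 35, pp. 95–111, 1980.
7. Izmailov, A. F., Kurennoy, A. S., and Solodov, M. V., *Critical Solutions of Nonlinear Equations: Local Attraction for Newton-Type Methods*, Mathematical Programming, Vol. 167, pp. 355–379, 2018.
8. Kelley, C. T., and Xue, Z. Q., *Inexact Newton Methods for Singular Problems*, Optimization Methods and Software, Vol. 2, pp. 249–267, 1993.
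9. Griewank, A., and Osborne, M. R., *Analysis of Newton's Method at Irregular Singularities*, SIAM Journal on Numerical Analysis, Vol. 20, pp. 747–773, 1983.
10. Yamashita, N., and Fukushima, M., *On the Rate of Convergence of the Levenberg-Marquardt Method*, Computing, Supplement 15, pp. 239–249, 2001.
11. Zeng, Z., *A Newton's Iteration Converges Quadratically to Nonisolated Solutions Too*, arXiv:2101.09180, 2021.
12. Rebjock, Q., and Boumal, N., *Fast Convergence of Trust-Regions for Non-Isolated Minima via Analysis of CG on Indefinite Matrices*, arXiv:2311.07404, 2023.
13. Davis, D., Drusvyatskiy, D., and Jiang, L., *Gradient Descent with Adaptive Stepsize Converges (Nearly) Linearly under Fourth-Order Growth*, arXiv:2409.19791, 2024.
14. Zhang, J., Fattahi, S., and Zhang, R. Y., *Preconditioned Gradient Descent for Over-Parameterized Nonconvex Matrix Factorization*, Advances in Neural Information Processing Systems, Vol. 34, 2021.
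15. Díaz, M., Jiang, L., and Labassi, A. G., *Preconditioned Subgradient Method for Composite Optimization: Overparameterization and Fast Convergence*, arXiv preprint, 2025.
16. Leykin, A., Verschelde, J., and Zhao, A., *Newton's Method with Deflation for Isolated Singularities of Polynomial Systems*, Theoretical Computer Science, Vol. 359, pp. 111–122, 2006.
17. Decker, D. W., and Kelley, C. T., *Convergence Acceleration for Newton's Method at Singular Points*, SIAM Journal on Numerical Analysis, Vol. 19, pp. 219–229, 1982.
18. Karapetyants, M., Kolmogorov, V., and Zapata, J., *A Superlinear Arclength Endgame for Corank-One Singular Polynomial Systems*, arXiv:2607.06329, 2026.
19. Hestenes, M. R., and Stiefel, E., *Methods of Conjugate Gradients for Solving Linear Systems*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 409–436, 1952.
20. Hanke, M., *Regularizing Properties of a Truncated Newton-CG Algorithm for Nonlinear Inverse Problems*, Numerical Functional Analysis and Optimization, Vol. 18, pp. 971–993, 1997.
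21. Zhou, L., and Walker, H. F., *Residual Smoothing Techniques for Iterative Methods*, SIAM Journal on Scientific Computing, Vol. 15, pp. 297–312, 1994.
22. Traub, J. F., *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs, New Jersey, 1964.
23. Charisopoulos, V., and Davis, D., *A Superlinearly Convergent Subgradient Method for Sharp Semismooth Problems*, Mathematics of Operations Research, Vol. 49, 2024.
24. Li, D. H., and Fukushima, M., *A Derivative-Free Line Search and Global Convergence of Broyden-Like Method for Nonlinear Equations*, Optimization Methods and Software, Vol. 13, pp. 181–201, 2000.
25. Grippo, L., Lampariello, F., and Lucidi, S., *A Nonmonotone Line Search Technique for Newton's Method*, SIAM Journal on Numerical Analysis, Vol. 23, pp. 707–716, 1986.
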